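# Critical window of the Hebbian-Hopfield network associative memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In [20], Stojnic characterized to first order the minimal Hopfield energy at relative distance $\delta$ from a stored pattern, and derived from it the AGS and NLT capacities. We determine the fluctuations around the first order, for $\pm1$ patterns and with no replica symmetry or lifting assumption. The minimal energies satisfy a joint central limit theorem, and the capacity transition has a Gaussian profile. For $n$ neurons, $m+1$ patterns and any radius $0<\delta\le 1/10$, there are constants $\alpha_c,\tau>0$ and a deterministic sequence $\alpha_m\to\alpha_c$ such that

$$\text{fraction of patterns with an NLT barrier at radius }\delta\;=\;\Phi\Big(\frac{\sqrt n}{\tau}\Big(\alpha_m-\frac mn\Big)\Big)+o_{\mathbb P}(1),$$

where $\Phi$ is the standard normal distribution function. The barriers thus disappear over a window of $\Theta(\sqrt n)$ patterns. A corresponding Gaussian law holds for AGS wells.

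**Index Terms:** Hopfield network; Hebbian rule; Associative memory capacity; Critical window.

## 1 Introduction

Hopfield's network [12] stores binary patterns near local minima of a quadratic energy. If a small fraction of errors is allowed, the number of patterns can be proportional to the number of neurons. The capacity is the ratio at which the energy wells around the patterns disappear. It locates this transition, but does not say how abrupt it is or how many patterns survive at a load close to it. We answer these two questions.

### 1.1 Relevant prior work

***(i) Capacity.*** Amit, Gutfreund and Sompolinsky (AGS) predicted the value $0.1379$ [2], which replica symmetry breaking corrects to $0.1382$ [18]. Newman, Loukianova and Talagrand (NLT) proved that energy barriers exist up to the loads $0.056$, $0.071$ and $0.08$ [16, 14, 21]. The main theorem of [20] expresses the limiting minimal energy on a Hamming sphere through fully lifted random duality. It assumes the framework of that theory and replaces the other patterns by Gaussian vectors. Its first two levels give the NLT values $0.12949$ and $0.12979$, at radii near $0.034$.

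***(ii) Free energy.*** Ali, Boursier, Chen, Ho, Issa and Mourrat [1] recently identified the limit free energy of the Hopfield model; see also [3, 7]. They showed that binary and Gaussian patterns can give different limits. General non-convex vector spin glasses are treated in [6]. These are first-order results.

***(iii) Fluctuations.*** For mixed even $p$-spin models with a field, central limit theorems are known for the free energy [9] and the ground state [10]. They rest on disorder chaos, proved by an interpolation that uses a convex covariance. The bilinear process behind the Hopfield energy is not of that type. Finite-size scaling of the Hopfield capacity has been studied numerically [19]. We know of no earlier limit law for the barrier near capacity.

### 1.2 Our contributions

Theorem 2 is a central limit theorem for the quantity whose limit is the subject of [20]. Theorems 3 and 4 give the transition profiles for the AGS and NLT basins. We also need the existence of the first-order limit, and prove it without claiming novelty.

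The main step shows that all near-minimizers of the energy have the same overlaps with tree polynomials of the patterns. This forces the Fourier expansion of the minimal energy to be carried by trees, which are asymptotically Gaussian.

We use a concavity theorem of [6] and several familiar ideas: Gaussian conditioning [5], the Lindeberg principle [8], perturbation bounds on near-maximizers (compare [11]), separation of large coordinates [17, 1], and the calculus of tree polynomials [4, 15, 13].

## 2 Mathematical setup

Let $g^{(0)},\dots,g^{(m)}$ be independent and uniform in $\{\pm1\}^n$, and let
$$\mathcal H(x)=-\frac1n\sum_{\mu=0}^m (g^{(\mu)}\cdot x)^2 .$$
The sequential Hopfield dynamics flips one neuron at a time and never increases $\mathcal H$. By symmetry we take $g^{(0)}=\mathbf 1$. The other patterns are the rows of an $m\times n$ matrix $G$, whose columns we call *sites*. Put $A=G/\sqrt n$. In both $\mathbb R^n$ and $\mathbb R^m$ we write $\langle u,v\rangle=u\cdot v/n$ and $\|u\|^2=\langle u,u\rangle$. Unnormalized norms have single bars.

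For $0\le\delta<1/2$, let $\mathcal X$ be the set of $x\in\{\pm1\}^n$ with exactly $k=\lfloor\delta n\rfloor$ negative entries. Set
$$a=1-2\delta,\qquad \xi_n=\max_{x\in\mathcal X}\|Ax\|,\qquad F=n\xi_n^2,\qquad H_\delta=\min_{\mathcal X}\mathcal H=-n(1-2k/n)^2-F .$$

### 2.1 AGS basin of attraction

For $\delta'<\delta$, the pattern has an *AGS well* with these radii if $H_{\delta'}<H_\delta$. The energy then has a local minimum strictly inside the ball of radius $\delta$.

### 2.2 NLT basin of attraction

The pattern has an *NLT barrier* at radius $\delta$ if $H_0<H_\delta$. The dynamics started at the pattern then stays inside that ball, whatever the order of updates.

### 2.3 Statistical regime

Unless stated otherwise, $m/n\to\alpha>0$ and $0<\delta<1/2$. In Section 3 and Lemmas 3 and 4, $k$ may be any sequence with $k/n\to\delta$. Let
$$f=\sqrt{2/\pi}\;e^{-\Phi^{-1}(\delta)^2/2},$$
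which is the limit of $\max_{\mathcal X}\langle g,x\rangle$ for a standard Gaussian vector $g$. We call $(\alpha,\delta)$ *admissible* if
$$(\pi/2-1)f<a\sqrt\alpha. \tag{1}$$
This condition is open, and is preserved when $\alpha$ increases or $\delta$ decreases. We verify it at capacity in Section 4.2.

We use two standard facts for both binary and Gaussian $G$. The norm $|A|_{\rm op}$ has bounded moments and is bounded with high probability. A convex $n^{-1/2}$-Lipschitz function of $G$, such as $\xi_n$, deviates from its mean by more than $t$ with probability at most $Ce^{-cnt^2}$.

## 3 Connection to bilinearly indexed random processes

We have $\xi_n=\max\{\langle y,Ax\rangle: x\in\mathcal X,\ \|y\|=1\}$. Our study of the near-maximizers starts from the following result.

**Theorem 1** ([6, Proposition 5.5]). *Let a group act transitively on a finite set $I$. For centered Gaussian vectors $(X_i)_{i\in I}$, the quantity $\mathbb E\log\sum_i e^{X_i}$ is a concave function of the covariance on the set of invariant covariance matrices.*

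By scaling, the same holds for $\mathbb E\max_iX_i$. We apply this to
$$R(X,Y)=L^{-1/2}\sum_{e=0}^{L-1}\langle Y^e,A_eX^e\rangle,\qquad X^e\in\mathbb R^n,\ Y^e\in\mathbb R^m,$$
where the $A_e$ have independent $N(0,1/n)$ entries.

**Lemma 1.** *Consider $R$ on a compact set on which all $\|X^e\|,\|Y^e\|$ are bounded, $\|X^0\|=1$, $\|Y^0\|\ge1/2$, and $\langle X^0,\mathbf 1\rangle$ equals a constant that is at least $a/2$. Let $\mathcal N_\varepsilon=\{R\ge\max R-\varepsilon\}$. For standard Gaussian $g,g'$ independent of $R$,*
$$\mathbb E\sup_{\mathcal N_\varepsilon}\langle g,X^0\rangle+\mathbb E\sup_{\mathcal N_\varepsilon}\langle g',Y^0\rangle\le C\sqrt\varepsilon .$$

*Proof.* Let $R'$ be an independent copy of $R$. Then
$$\max(R+sR')\ge\max R-\varepsilon+s\sup_{\mathcal N_\varepsilon}R',$$
and $R+sR'$ has the law of $\sqrt{1+s^2}R$. Taking $s=\sqrt\varepsilon$ gives $\mathbb E\sup_{\mathcal N_\varepsilon}R'\le C\sqrt\varepsilon$.

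For two values $(x,y),(x',y')$ of $(X^0,Y^0)$, let $d=|yx^T-y'x'^T|_F/n$. Applying this matrix to $\mathbf 1$ gives $\|y-y'\|\le 2d/a$. Also $\|y\|\|x-x'\|\le d+\|y-y'\|$. The increment of $R'$ has variance at least $d^2/(Ln)$, so the Sudakov–Fernique inequality concludes the proof. ∎

A *type* is a law of a pair (label, spin) on a fixed finite alphabet, with spins in $\mathbb R^L$. Fix the labels of the sites. The assignments $X$ of spins with a given joint empirical law $P_n$ then form one orbit of the label-preserving permutations. The same applies to the rows, with a type $Q_m$.

**Corollary 1.** *(a) If $P_n\to P$ and $Q_m\to Q$, then $\mathbb E\max R$ over the product of the two orbits converges to a limit $w(P,Q)$ depending only on $\alpha,P,Q$.*

*(b) Consider types under which $X^0=\pm1$ has mean $a$ and $\alpha\,\mathbb E(Y^0)^2\ge1/2$. If $P,P'$ have the same label marginal and $\psi(\mathrm{label},X^0)$ is $1$-Lipschitz in $X^0$, then*
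$$w\Big(\frac{P+P'}2,Q\Big)\ge\frac{w(P,Q)+w(P',Q)}2+c\,(P\psi-P'\psi)^2. \tag{2}$$
*The analogous inequality holds in $Q$. The constant $c>0$ depends only on $\alpha,a,L$ and a bound on the second moments of the spins.*

*Proof.* Take site orbits $O_1,\dots,O_j$ and row orbits $O'_1,\dots,O'_j$ in dimensions $n$ and $m$. Let $w_{st}$ be the expected maximum on $O_s\times O'_t$. On the product of all these orbits, consider the processes
$$j^{-1}\sum_sR_s(X_s,Y_{s+p}),\qquad p\in\mathbb Z/j\mathbb Z,$$
where the $R_s$ are independent copies of $R$. The average of their covariances is the covariance of $R$ in dimensions $(jn,jm)$. The product group acts transitively, so Theorem 1 gives, in those dimensions,
$$\mathbb E\max_{\prod O_s\times\prod O'_t}R\ \ge\ j^{-2}\sum_{s,t}w_{st}. \tag{3}$$

(a) By (3), replicating a system does not decrease its expected maximum. Changing, adding or deleting $\varepsilon n$ sites or rows changes it by $O(\sqrt\varepsilon)$, by the operator norm bound. Hence the lower limit along any sequence is at least the upper limit along any other.

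(b) Use $2n$ sites and $2m$ rows, and give sites $i$ and $n+i$ the same label. Let $\varepsilon$ exceed the difference between the left side of (2) and the average on the right. By (3) and concentration, with high probability $\mathcal N_\varepsilon$ contains a point whose two halves have types $P_n$ and $P'_n$. Writing $\psi_i$ for $\psi$ at the label of $i$, we get
$$P\psi-P'\psi\le\mathbb E\sup_{\mathcal N_\varepsilon}\frac1n\sum_{i\le n}\big(\psi_i(X_i^0)-\psi_i(X_{n+i}^0)\big)+o(1).$$
The law of $\mathcal N_\varepsilon$ is invariant under each swap $i\leftrightarrow n+i$. We may therefore multiply the summands by independent random signs. The contraction principle and Lemma 1 bound the expectation by $C\sqrt\varepsilon$. The same holds for $-\psi$, which proves (2). The argument for $Q$ is identical. ∎

### 3.1 Near-maximizers for Gaussian patterns

In this subsection $G$ is Gaussian. Write $A=L^{-1/2}\sum_eA_e$.

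A *query scheme* proceeds as follows for $e=1,\dots,L-1$. On a prescribed side, sites or rows, form a vector $v_e$ by applying a fixed nonzero bounded Lipschitz function coordinatewise to the earlier responses on that side. Constant functions are allowed. The *response* is $h_e=A_ev_e$ or $h_e=A_e^Tv_e$, and lives on the other side. The matrix $A_0$ is never queried.

Given the earlier responses, $h_e$ has independent $N(0,\|v_e\|^2)$ entries. So on each side the empirical law of the responses converges, in the Wasserstein distance $W_2$, to a nondegenerate Gaussian law.

A random pair $(x,y)$ with $x\in\mathcal X$ and $\|y\|=1$ is *near-optimal* if $\xi_n-\langle y,Ax\rangle\to0$ in probability. We call $x$ near-optimal if $(x,Ax/\|Ax\|)$ is.

**Proposition 1.** *For Gaussian $G$, $\xi_n$ converges in probability to a constant $\xi=\xi(\alpha,\delta)$. For every query scheme and near-optimal pair, the empirical laws of $(x,\text{site responses})$ and $(y,\text{row responses})$ converge in $W_2$, in probability. The limits are deterministic and depend only on $\alpha$, $\delta$ and the scheme.*

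*Proof.* We first treat $y$ alone. By Lemma 1 and Sudakov minoration, the $y$-projection of $\mathcal N_\varepsilon$ is covered by $\exp(O_{\mathbb P}(n\varepsilon/\eta^2))$ balls of radius $\eta$. Its law is rotation invariant. A uniform rotation of a fixed unit vector has empirical law within $\eta$ of $N(0,1/\alpha)$, except with probability $e^{-c\eta^2n}$. A union bound with $\varepsilon\ll\eta^4$ shows that the empirical law of $y$ tends to $N(0,1/\alpha)$. Rounding $y$ to finitely many values and using Corollary 1(a) now shows that $\xi_n$ converges.

We add the responses one at a time. Assume the claim for $h_1,\dots,h_{j-1}$, and suppose that $h_j$ lives on the sites; the other case is symmetric. The row law then has a known limit $Q$. The site laws are tight in $W_2$. Their limit points lie in the convex set $\mathcal K$ of laws having the two known marginals, that of $(x,\text{earlier site responses})$ and that of all site responses up to $h_j$.

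Condition on $h_1,\dots,h_j$. For $e\le j$ with $v_e$ on the sites,
$$\langle y,A_ex\rangle=s_e\langle y,h_e\rangle+\langle y,\tilde A_e(x-s_ev_e)\rangle,\qquad s_e=\langle x,v_e\rangle/\|v_e\|^2, \tag{4}$$
with fresh independent Gaussian matrices $\tilde A_e$. A symmetric formula holds for $v_e$ on the rows. By induction every $s_e$ has a deterministic limit, which we also denote by $s_e$.

Round $y$ and the responses by finite-valued step functions with $L^2$ error at most $\theta$ under their limit laws. Use the rounded responses as labels, and compute $v_e$ from them. Define spins by $X^e=x-s_ev_e$ for site queries $e\le j$, and $X^e=x$ otherwise. Define $Y^e$ likewise from the rounded $y$. This maps $P\in\mathcal K$ affinely to a type $P_\theta$, and $Q$ to a type $Q_\theta$. By (4), on the corresponding orbits
$$\langle y,Ax\rangle=\ell(P)+R(X,Y)+O(\theta)+o_{\mathbb P}(1),$$
where $\ell$ is affine and $R$ is independent of the responses. Put $V_\theta(P)=\ell(P)+w(P_\theta,Q_\theta)$.

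Every point of these orbits is within $O(\theta)+o(1)$ of a feasible pair. Hence $V_\theta\le\xi+C\theta$ on $\mathcal K$.

Now let $P$ be in the support of a subsequential limit in distribution of the site law of a near-optimal pair. For every $\eta>0$, with probability bounded below along the subsequence, the rounded pair differs from a point of these orbits in at most $\eta n$ coordinates. Concentration gives $V_\theta(P)\ge\xi-C\theta$.

If $P,P'$ are two such laws, possibly from different sequences, then (2) gives $(P_\theta\psi-P'_\theta\psi)^2\le C\theta$ for every bounded $1$-Lipschitz $\psi$. Letting $\theta\to0$ yields $P=P'$. ∎

We record three further facts. Let $\tilde x=x-\langle x,\mathbf 1\rangle\mathbf 1$, and rotate $A\mathbf 1$ onto the first coordinate axis. Uniformly on $\mathcal X$,
$$\|Ax\|^2=(a\sqrt\alpha+\langle g',\tilde x\rangle)^2+\|A'\tilde x\|^2+o_{\mathbb P}(1), \tag{5}$$
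where $g'$ is standard Gaussian and independent of the matrix $A'$ of the other rows.

First,
$$\alpha+2af\sqrt\alpha+f^2\le\xi^2\le(\sqrt\alpha+f)^2. \tag{6}$$
For the lower bound, maximize $\langle g',\tilde x\rangle$ in (5). The upper bound is the Sudakov–Fernique inequality, and is the first lifting level of [20].

Second, for near-optimal $x$,
$$\langle Ax,A\mathbf 1\rangle\to\kappa\ge a\alpha>0. \tag{7}$$
The limit exists because, for $L=2$, either of $A_0\mathbf 1$ and $A_1\mathbf 1$ can serve as a response. It equals $a\alpha+\sqrt\alpha\lim\langle g',\tilde x\rangle$. If the last limit were negative, replacing $g'$ by $-g'$ would increase the limiting maximum of (5) without changing its law.

Third, if $\lambda>1$, $(\lambda-1)f<a\sqrt\alpha$ and $g$ is an independent standard Gaussian vector, then
$$\max_{\mathcal X}\big(\|Ax\|^2+\lambda\langle g,x\rangle^2\big)\to\xi^2. \tag{8}$$
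Indeed, write $(\langle g',\tilde x\rangle,\langle g,\tilde x\rangle)=\rho(\cos\omega,\sin\omega)$ with $\rho\ge0$. Then $\rho=\langle g'\cos\omega+g\sin\omega,\tilde x\rangle\le f+o_{\mathbb P}(1)$, so with high probability
$$(a\sqrt\alpha+\rho\cos\omega)^2+\lambda\rho^2\sin^2\omega\le(a\sqrt\alpha+\rho)^2 .$$
For each fixed $\omega$ this bounds the objective by a copy of (5). A finite net in $\omega$ proves (8).

### 3.2 Near-maximizers for binary patterns

From now on $G$ is binary. Colour its entries independently and uniformly with $0,\dots,L-1$. Let $G_e$ equal $\sqrt L\,G$ on colour $e$ and zero elsewhere, and let $A_e=G_e/\sqrt n$. Again $A=L^{-1/2}\sum_eA_e$, so query schemes make sense. The vectors $(G_e(\mu,i))_e$ are independent and centered, with identity covariance.

**Lemma 2.** *Let*
$$\Psi=\min_s\max_t\Big(c_{st}+n^{-3/2}\sum_{e,\mu,i}b^{st}_{e\mu i}G_e(\mu,i)\Big),$$
*where $s,t$ take at most $e^{Cn}$ values and $|b^{st}_{e\mu i}|\le C$. Replacing the $G_e$ by independent Gaussian matrices changes $\mathbb E\Psi$ by $O(n^{-1/6})$. In both cases $\operatorname{Var}\Psi=O(1/n)$.*

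*Proof.* Smooth the minimum and the maximum at inverse temperature $\beta n$, at a cost $O(1/\beta)$. Third derivatives in the entries are then $O(\beta^2n^{-5/2})$. Replacing the $mn$ entry vectors one by one costs $O(\beta^2n^{-1/2})$. Take $\beta=n^{1/6}$. The variance bound is the Efron–Stein inequality. ∎

**Proposition 2.** *For binary $G$ and admissible $(\alpha,\delta)$, $\xi_n\to\xi$ in probability. If $x$ is near-optimal and $u=Ax$, then*
$$\lim_{K\to\infty}\limsup_{n}\mathbb E\|u1_{|u|>K}\|^2=0. \tag{9}$$
*For every query scheme and bounded Lipschitz $\psi$, the overlaps $\langle x,\psi(\text{site responses})\rangle$ and $\langle u,\psi(\text{row responses})\rangle$ have the same limits in probability as for Gaussian $G$. In particular, (7) holds.*

*Proof.* By Proposition 1, restricting to $\|y\|\le1$ and $|y|_\infty\le K$ costs $o_K(1)$ in the Gaussian model. Lemma 2 on a net gives $\xi_n\ge\xi-o_{\mathbb P}(1)$.

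For the upper bound, take a unit vector $y$ and round $y1_{|y|>K}$ towards zero to an integer vector $y''$. The rounding error has norm at most $1/K$. Since $|y''|_1\le n/K$, there are $e^{n\,o_K(1)}$ possible $y''$. Fix one, put $s=\|y''\|$, and let $\Psi_{y''}$ be the maximum of $\langle y'+y'',Ax\rangle$ over $x\in\mathcal X$ and over $y'$ vanishing on the support of $y''$ with $|y'|_\infty\le K$ and $\|y'\|^2\le1-s^2$.

By Jensen's inequality, $\mathbb E\Psi_{y''}$ does not decrease when the rows in that support are replaced by $\sqrt{\pi/2}$ times Gaussian rows. Lemma 2, on a net, replaces the other rows. By (1) we can choose $\lambda>\pi/2$ in (8). With $A^{\rm G}$ Gaussian, Cauchy–Schwarz gives, uniformly in $y''$,
$$\mathbb E\Psi_{y''}\le\mathbb E\max_{\mathcal X}\Big(\sqrt{1-s^2}\,\|A^{\rm G}x\|+\sqrt{\tfrac\pi2}\,s\langle g,x\rangle\Big)+o(1)\le\xi\sqrt{1-\big(1-\tfrac{\pi}{2\lambda}\big)s^2}+o(1).$$
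By concentration, with high probability this bounds all $\Psi_{y''}$ at once, up to $o_K(1)$. Hence $\xi_n\to\xi$. For a near-optimal pair it also forces $s\le o_K(1)$ with high probability, which proves (9).

Let $\Theta(x,y,h)$ be either $\langle x,\psi(h)\rangle$ or $\langle y,\psi(h)\rangle$, with Gaussian limit $\Theta_\infty$. For $\eta>0$ define
$$\Psi=\min\Big\{(\xi-\langle y,Ax\rangle)_++\frac1n\sum_{e\ge1}|\tilde h_e-A_ev_e(\tilde h)|_1\Big\},$$
with $A_e^T$ for row queries. The minimum is over $x\in\mathcal X$ and vectors $y,\tilde h_e$ with entries in $K^{-1}\mathbb Z$ such that
$$\|y\|\le1,\qquad |y|_\infty\le K,\qquad \|\tilde h_e\|\le C,\qquad |\Theta(x,y,\tilde h)-\Theta_\infty|\ge\eta.$$
An empty minimum is $+\infty$. Otherwise $\Psi$ has the form in Lemma 2.

The query functions are bounded and Lipschitz, so $\|v_e(\tilde h)-v_e(h)\|^2\le Cn^{-1}\sum_{e'<e}|\tilde h_{e'}-h_{e'}|_1$. By induction on $e$, a small objective forces $n^{-1}|\tilde h-h|_1$ to be small, and so $\Theta(x,y,\tilde h)$ to be close to $\Theta(x,y,h)$. Proposition 1 therefore gives $\Psi\ge c(\eta)>0$ with high probability in the Gaussian model, with $c(\eta)$ independent of $K$. By Lemma 2, $\Psi\ge c(\eta)/2$ with high probability in the binary model.

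Suppose a binary near-optimal pair had $|\Theta-\Theta_\infty|\ge2\eta$ with probability bounded below. By (9), truncating and rounding it and its responses would give $\Psi<c(\eta)/2$ with probability bounded below, for large $K$. This is a contradiction. ∎

## 4 Second-order characterization

Throughout this section $(\alpha,\delta)$ is admissible. We need the fluctuations of $F$, and the change of $\mathbb EF$ when patterns or neurons are added.

### (i) Handling the fluctuations

Graphs are finite, simple and bipartite, with row and site vertices and no isolated vertices. A rooted tree may be a single vertex. Let $|\Gamma|$ be the number of vertices of $\Gamma$ and $r(\Gamma)$ the number of row vertices. Define
$$Z_\Gamma=n^{-|\Gamma|/2}\sum_{\phi}\prod_{e\in\Gamma}G_{\phi(e)},\qquad Z_\emptyset=1,$$
where $\phi$ runs over injective maps of row vertices to rows and site vertices to sites.

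For a rooted tree $T$, define the vector $t_T$ by the same sum with the image of the root prescribed and with normalization $n^{-(|T|-1)/2}$. For an edge $e$ of $\Gamma$, group the terms of $Z_\Gamma$ by the image of $e$, so that $Z_\Gamma=\sum_{\mu,i}G_{\mu i}M_{\mu i}$. The entry $M_{\mu i}$ does not involve $G_{\mu i}$.

**Lemma 3.** *(a) The $Z_\Gamma$ of non-isomorphic graphs are orthogonal, and $\mathbb EZ_\Gamma^2\to\nu_\Gamma=|\mathrm{Aut}\,\Gamma|\,\alpha^{r(\Gamma)}$. The $Z_\Gamma$ and the entries of $t_T$ have bounded moments of every order. For trees, the $Z_T$ converge jointly to independent centered Gaussians.*

*(b) $\mathbb E|M|_F^2=O(1)$. If $e$ lies on a cycle, then $\mathbb E|M|_{\rm op}^4\to0$. If $\Gamma$ is a forest, deleting $e$ leaves a row-rooted tree $T'$, a site-rooted tree $T''$ and the union $\Gamma_0$ of the other components, and*
$$\mathbb E\,|M-n^{-1}Z_{\Gamma_0}t_{T'}t_{T''}^T|_F^2\to0 .$$

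*(c) Let $x$ be near-optimal. Then $\langle x,t_T\rangle$ for a site root, or $\langle Ax,t_T\rangle$ for a row root, converges in every $L^p$, $p<\infty$, to a constant $\kappa(T)$ depending only on $\alpha,\delta,T$.*

*Proof.* We use one counting argument throughout. Expand a product of such sums, called factors, with $V$ vertices in total and normalization $n^{-V/2}$. Within a factor, the edges occupy distinct entries of $G$. A term has nonzero mean only if every occupied entry, and hence every index used, belongs to at least two factors. Roots identified by construction also belong to two factors.

Terms in which some index is used by three vertices have fewer than $V/2$ free indices, and are negligible. In the remaining terms each vertex has exactly one partner, and adjacent vertices have their partners in the same factor. Thus each connected component is matched with a single other factor. For an entry of $t_T$, the count applies to the non-root vertices.

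(a) Orthogonality and the variance are immediate. The count bounds all moments. For trees it leaves only pairings of isomorphic factors, which is Wick's formula.

(b) The count gives the Frobenius bound. In $\mathbb E\operatorname{tr}(MM^T)^2$, the two ends of $e$ in one factor have partners in two different factors. If $e$ lies on a cycle, these ends are connected, so no leading term remains.

For a forest, the displayed difference is a sum over maps in which two of $T',T'',\Gamma_0$ share an index. In its square, the roots force $T'$ and $T''$ to be matched with their own copies. A shared index is then impossible in a leading term.

(c) Give the edges of $T$ distinct colours $1,\dots,L-1$, descendants first. Colour $G$ independently of $(G,x)$. Let $\hat t$ be defined like $t_T$, except that edge $e$ reads $G_e$ and all maps are allowed. It is computed recursively. A leaf carries $\mathbf 1$, and any other vertex carries the coordinatewise product of the vectors $A_ev$ or $A_e^Tv$ coming from its children.

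Different colours cannot occupy the same entry, so the count still applies. It shows that the entries in this recursion have bounded moments, and that $\mathbb E\|\hat t-\hat t^{\rm inj}\|^2\to0$ for the injective part $\hat t^{\rm inj}$.

Truncate the factors of each product, choosing the levels successively from the root to the leaves. This approximates $\hat t$ arbitrarily well, in $\|\cdot\|$ and in probability, by a bounded Lipschitz function of the responses of a query scheme. By Proposition 2 and the moment bounds, the overlap with $\hat t$ converges in $L^2$ to a constant. Finally,
$$\mathbb E[\hat t^{\rm inj}\mid G,x]=L^{-(L-1)/2}\,t_T .$$
This gives convergence in $L^2$, and the moment bounds extend it to $L^p$. ∎

For a tree $T$, delete any edge and put $\gamma_T(\delta)=2\kappa(T')\kappa(T'')$. The proof below shows that the choice of edge does not matter.

Let $\Lambda$ and $\Pi$ be the paths with two and four edges whose ends are sites. The relevant rooted paths give the vectors $\mathbf 1$, $A\mathbf 1$ and $A^TA\mathbf 1-(m/n)\mathbf 1$. By (7),
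$$\gamma_\Lambda=2a\kappa,\qquad\gamma_\Pi=2\kappa(\kappa-a\alpha). \tag{10}$$
For $\delta=0$ we have $F=m+\sqrt nZ_\Lambda$ exactly. We then set $\xi^2=\kappa=\alpha$, $\gamma_\Lambda=2\alpha$ and all other $\gamma_T=0$, in agreement with (10).

**Theorem 2.** *Let $(\alpha,\delta)$ be admissible. With the sum over trees with at most $d$ edges,*
$$\limsup_n\ \mathbb E\Big(\frac{F-\mathbb EF}{\sqrt n}-\sum_T\frac{\gamma_T(\delta)}{\nu_T}Z_T\Big)^2\le\frac Cd. \tag{11}$$
*Consequently, the variables $(H_\delta-\mathbb EH_\delta)/\sqrt n$ at finitely many admissible radii, and at $0$, are jointly asymptotically Gaussian. For $0\le\delta'<\delta$ and $B=H_\delta-H_{\delta'}$,*
$$\frac{B-\mathbb EB}{\sqrt n}\Rightarrow N(0,\sigma^2),\qquad \sigma^2=\sum_{T}\frac{(\gamma_T(\delta)-\gamma_T(\delta'))^2}{\nu_T}\in(0,\infty). \tag{12}$$

*Proof.* Fix a maximizer $x=x(G)$ and put $u=Ax$. The function $F$ is convex in $G$, with subgradient $J_{\mu i}=2u_\mu x_i/\sqrt n$. Let superscripts $\pm$ mean that $G_{\mu i}$ is set to $\pm1$, and let $\partial_{\mu i}F=(F^+-F^-)/2$. Convexity gives $J^-_{\mu i}\le\partial_{\mu i}F\le J^+_{\mu i}$. Moreover,
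$$\sum_{\mu,i}\mathbb E(J^+_{\mu i}-J^-_{\mu i})=2\,\mathbb E\sum_{\mu,i}G_{\mu i}J_{\mu i}=4\,\mathbb EF=O(n).$$
At a uniformly random $(\mu,i)$, the nonnegative variable $\sqrt n(J^+_{\mu i}-J^-_{\mu i})$ thus has mean $O(n^{-1/2})$. Its square is uniformly integrable by (9). Hence
$$\mathbb E|\partial F-J|_F^2=o(n),\qquad\mathbb E|\partial F|_F^2=O(n). \tag{13}$$

The function $F$ is invariant under permutations of rows and of sites, so its Walsh expansion is a linear combination of the $Z_\Gamma$. By the second bound in (13), the degrees above $d$ carry variance at most $Cn/d$. By the first, for a fixed nonempty $\Gamma$ and any of its edges,
$$n^{-1/2}\,\mathbb E[FZ_\Gamma]=n^{-1/2}\,\mathbb E\sum_{\mu,i}M_{\mu i}\,\partial_{\mu i}F=\frac2n\,\mathbb E[u^TMx]+o(1).$$
If $\Gamma$ has a cycle, choose the edge on it. The limit is then zero by Lemma 3(b). If $\Gamma$ is a forest, Lemma 3(b) and (c) give
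$$2\,\mathbb E\big[\langle u,t_{T'}\rangle\langle x,t_{T''}\rangle Z_{\Gamma_0}\big]+o(1)=2\kappa(T')\kappa(T'')\,\mathbb EZ_{\Gamma_0}+o(1).$$
This tends to zero unless $\Gamma$ is a tree, in which case it tends to $\gamma_\Gamma$. We have proved (11), and Lemma 3(a) gives the Gaussian limits.

Suppose $\sigma=0$, and use primes for quantities at $\delta'$. Then (10) gives $a\kappa=a'\kappa'$, and in turn $\kappa^2=\kappa'^2$. Since $\kappa,\kappa'>0$, we get $a=a'$, a contradiction. ∎

### (ii) Handling additional patterns

The convergence $\mathbb EF/n\to\xi^2$ says nothing about changes of $\mathbb EF$ on the scale $\sqrt n$. The next two lemmas control them. We write $F_{n,m}$ to display the dimensions.

**Lemma 4.** *For all $n,m$ we have $\mathbb E(F_{n,m+1}-F_{n,m})\ge1$. For large $n$, locally uniformly over admissible $m/n$,*
$$1+c\le\mathbb E(F_{n,m+1}-F_{n,m})\le C.$$

*Proof.* Let $g$ be the new row. Let $x^*$ and $x$ be uniformly chosen maximizers before and after adding it. Put $v^*=g\cdot x^*/\sqrt n$ and $v=g\cdot x/\sqrt n$. Then
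$$(v^*)^2\le F_{n,m+1}-F_{n,m}\le v^2 .$$
Here $\mathbb E(v^*)^2=1$. By exchangeability $\mathbb Ev^2\to\xi^2/\alpha$, which exceeds $1$ by (6). It remains to bound the mean of $U(g)=F_{n,m+1}-F_{n,m}-(v^*)^2\ge0$ away from zero.

Suppose $\mathbb EU\to0$ along a sequence. For $s=\pm1$, obtain $g'$ by overwriting each entry of $g$ by $s$, independently with probability $n^{-1/2}$. The density of $g'$ has second moment at most $e$, so $U(g')\to0$ in probability. The overwriting shifts both normalized overlaps by $sa+o_{\mathbb P}(1)$. Using $x$ as a trial point gives
$$U(g')\ge U(g)+2sa(v-v^*)+o_{\mathbb P}(1).$$
The two signs together force $v-v^*\to0$ in probability. By (9), $v^2$ is uniformly integrable, so $\mathbb Ev^2\to1$. This is a contradiction. ∎

### (iii) Handling additional neurons

**Lemma 5.** *The function $\xi^2$ is continuously differentiable in $\alpha$ on the admissible set. If $j=o(n)$, then*
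$$\mathbb E(F_{n+j,m}-F_{n,m})=j(\xi^2-\alpha\,\partial_\alpha\xi^2)+o(|j|)+O(1).$$

*Proof.* We add $N$ neurons at a time, letting first $n\to\infty$ and then $N\to\infty$. Let $\zeta$ be the sum of $N$ fresh columns, and put $F^\zeta=\max_{\mathcal X}|Gx+\zeta|^2/n$. This describes $N$ new neurons frozen at prescribed values. Its maximizers are near-optimal for $F$.

*Step 1: frozen neurons.* We claim that
$$\mathbb E(F^\zeta-F)=N\kappa/a+o(N). \tag{14}$$
Put $a_n=1-2k/n$. Obtain $G'$ by overwriting each entry of row $\mu$ by $\operatorname{sign}\zeta_\mu$, independently with probability $p_\mu=|\zeta_\mu|/(a_nn)$. For $x\in\mathcal X$, direct calculation gives
$$\mathbb E[(G'x)_\mu\mid G,\zeta]=(1-p_\mu)(Gx+\zeta)_\mu+p_\mu\zeta_\mu,\qquad \mathbb E[(Gx+\zeta)_\mu\mid G',\zeta]=\frac{(G'x)_\mu+p_\mu\zeta_\mu}{1+p_\mu}. \tag{15}$$
The density of the law of $G'$ is
$$\prod_\mu\mathbb E_\zeta\prod_i\Big(1+\frac{\zeta_\mu G_{\mu i}}{a_nn}\Big)=1+\frac{N}{2a_n^2\sqrt n}Z_\Lambda+O_{L^2}(1/n).$$
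Indeed, in each row the odd degrees vanish, degree two has squared norm $O(n^{-2})$, and the higher degrees have squared norm $O(n^{-4})$. Since $\operatorname{Var}F=O(n)$, (10) and (11) give $\mathbb EF(G')-\mathbb EF\to N\kappa/a$.

Now use a maximizer of $F^\zeta$ as a trial point for $F(G')$, and conversely. By (15) and Jensen's inequality, each comparison loses at most $C\,\mathbb E\langle|\zeta|,u^2\rangle+o(1)$. Here $u$ is $(Gx+\zeta)/\sqrt n$ or $G'x/\sqrt n$ at the maximizer used, and absolute values and squares are coordinatewise. Both vectors satisfy (9), the second because the density tends to $1$ in $L^2$. Finally,
$$\mathbb E\langle|\zeta|,u^2\rangle\le CK^2\sqrt N+N\,\mathbb E\|u1_{|u|>K}\|^2 .$$
Taking $K=N^{1/8}$ proves (14).

*Step 2: the cost of freezing one neuron.* Allow any fixed number of frozen columns in $\zeta$. Let $F_\pm$ be the maximum defining $F^\zeta$ restricted to $x_1=\pm1$, and let $\Delta=F_--F_+$. Freezing $x_1$ at $+1$ or $-1$ costs $\Delta_+=\max(\Delta,0)$ or $\Delta_-=\max(-\Delta,0)$, respectively. We claim that $\mathbb E\Delta_\pm$ converge to constants $d_\pm$ depending only on $\alpha,\delta$.

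Let $x$ be a uniformly chosen maximizer of $F^\zeta$, and put $q=A^T(Gx+\zeta)/\sqrt n$. Exchange $x_1$ with a random coordinate $x_i$ of the opposite sign. By convexity, $|\Delta|\le4|q_1|+4|q_i|$. Exchangeability gives $\mathbb E\Delta^2\le C\,\mathbb E\|q\|^2=O(1)$. It therefore suffices to prove that the law of $\Delta$ converges.

Let $g$ be the first column of $G$, let $A^\circ$ be $A$ without its first column, and put $z=A^\circ\mathbf 1$. We may assume $|z|_\infty\le\log n$. For fixed real $s$, obtain $g^s$ by overwriting $g_\mu$ by $\operatorname{sign}(sz_\mu)$, independently with probability $p_\mu=|sz_\mu|/\sqrt n$. At a configuration $(x_1,x^\circ)$, with $u^\circ=A^\circ x^\circ+\zeta/\sqrt n$, the objective changes by $2x_1(g^s-g)\cdot u^\circ/\sqrt n$. Given $(G,\zeta)$, this has variance $o_{\mathbb P}(1)$ and mean
$$2x_1\big(s\langle z,u^\circ\rangle-|s|\langle|z|g,u^\circ\rangle\big).$$

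For any first column, the maximizers of $F_\pm$ make $\|A^\circ x^\circ\|$ optimal on the corresponding slice up to $O(n^{-1/2})$. So $\langle z,u^\circ\rangle\to\kappa$ at these points.

To treat the other term, let $\mathcal N$ be the set of vectors $A^\circ x^\circ$ that are optimal up to $n^{-1/4}$ on either of the two slices. Proposition 2 with $\psi=1$ gives $\sup_{\mathcal N}|\langle\mathbf 1,u\rangle|\to0$, since the Gaussian limit law of $y$ is centered. By symmetry under row sign changes, $\sup_{\mathcal N}|\langle g,u\rangle|$ has the same law. Truncating $z$ and applying the contraction principle, given $A^\circ$, yields $\sup_{\mathcal N}|\langle|z|g,u\rangle|\to0$ in probability.

Using the old maximizers as trial points, we get $F_\pm(g^s)\ge F_\pm(g)\pm2s\kappa-o_{\mathbb P}(1)$. For the reverse inequality, use the new maximizers and condition on $(A^\circ,\zeta,g^s)$. The conditional mean of $g^s_\mu-g_\mu$ is $(sz_\mu/\sqrt n+p_\mu g^s_\mu)/(1+p_\mu)$, and $g^s$ differs from $g$ in $O_{\mathbb P}(\sqrt n)$ places, so the same estimates apply. Thus
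$$\Delta(g^s)=\Delta(g)-4s\kappa+o_{\mathbb P}(1). \tag{16}$$

The density of $g^s$ given $A^\circ$ is
$$\prod_\mu(1+sz_\mu g_\mu/\sqrt n)=\sum_ls^le_l,\qquad\mathbb Ee_l^2\le(m/n)^l/l! .$$
Let $T_l$ consist of $l$ paths of length two joined at a site root. The count in Lemma 3 gives $l!\,e_l=(t_{T_l})_1+o_{L^2}(1)$. By exchangeability and Lemma 3(c), the probability that a uniformly chosen maximizer has $x_1=-1$ when the first column is $g^s$ converges to
$$p(s)=\frac12-\frac12\sum_{l\ge0}\frac{s^l\kappa(T_l)}{l!}.$$
This probability lies between $\mathbb P(\Delta(g^s)>0)$ and $\mathbb P(\Delta(g^s)\ge0)$. Since $p$ is continuous, (16) gives $\mathbb P(\Delta>4s\kappa)\to p(s)$ for all $s$. As $\kappa>0$, the law of $\Delta$ converges.

*Step 3: summation.* Let $S_n=n\,\mathbb EF_{n,m}$. Passing from $n$ to $n+N$ adds $\delta N+O(1)$ negative coordinates. Freeze the new neurons one at a time by Step 2, and then use (14). This gives
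$$S_{n+N}-S_n=nN\big(\chi(\alpha)+o_N(1)\big),\qquad\chi=\kappa/a+(1-\delta)d_++\delta d_- .$$
The case $N=1$ of the same estimates gives $S_{n+1}-S_n=O(n)$.

All these limits hold along arbitrary sequences with $m/n\to\alpha$. Hence they are locally uniform and $\chi$ is continuous. Summing over $o(n)$ neurons gives $S_{n+j}-S_n=n(j\chi+o(|j|)+O(1))$. Summing over a number of order $n$ gives, for $s$ near $1$,
$$s^2\xi^2(\alpha/s,\delta)-\xi^2(\alpha,\delta)=\int_1^st\,\chi(\alpha/t)\,dt .$$
So $\xi^2$ is $C^1$ and $\chi=2\xi^2-\alpha\,\partial_\alpha\xi^2$. The lemma follows from $\mathbb EF_{n,m}=S_n/n$. ∎

### 4.1 Critical window: AGS basin

For $0\le\delta'<\delta$, let $B=H_\delta-H_{\delta'}$ and
$$b(\alpha)=\lim\frac{\mathbb EB}n=(1-2\delta')^2+\xi^2(\alpha,\delta')-(1-2\delta)^2-\xi^2(\alpha,\delta).$$

**Theorem 3.** *Let $(\alpha_*,\delta)$ be admissible and $m/n\to\alpha_*$. With $\sigma>0$ given by (12) at $\alpha_*$,*
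$$\mathbb P(H_{\delta'}<H_\delta)=\Phi\Big(\frac{\mathbb EB}{\sigma\sqrt n}\Big)+o(1). \tag{17}$$
*If $b(\alpha_*)=0$ and $b'(\alpha_*)<0$, there is a deterministic sequence $\alpha_m\to\alpha_*$ such that, whenever $m/n\to\alpha_*$,*
$$\mathbb P(H_{\delta'}<H_\delta)=\Phi\Big(\frac{\sqrt n}\tau\Big(\alpha_m-\frac mn\Big)\Big)+o(1),\qquad\tau=\frac\sigma{|b'(\alpha_*)|}. \tag{18}$$

*Proof.* Formula (17) follows from (12), because convergence to a continuous distribution function is uniform.

At fixed $m$, $\mathbb EB$ changes sign at some $n=(1+o(1))m/\alpha_*$. Its increments in $n$ are bounded by Lemma 5. So there is $n_m\sim m/\alpha_*$ at which $\mathbb EB=O(1)$. Put $\alpha_m=m/n_m$. Lemma 5 gives
$$\mathbb EB=(n-n_m)\big(\alpha_*|b'(\alpha_*)|+o(1)\big)+O(1)=n\Big(\alpha_m-\frac mn\Big)\big(|b'(\alpha_*)|+o(1)\big)+O(1).$$
Insert this in (17). ∎

### 4.2 Critical window: NLT basin

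For the NLT basin all hypotheses of Theorem 3 can be verified. Let $\varrho_{n,m}$ be the fraction of the $m+1$ patterns that have an NLT barrier at radius $\delta$. Put
$$\underline\alpha(\delta)=\Big(\frac{1-a^2-f^2}{2f}\Big)^2 .$$

**Theorem 4.** *Fix $0<\delta\le1/10$. There are constants $\alpha_c\in[\underline\alpha,\underline\alpha/a^2]$ and $\tau\in(0,\infty)$, and a deterministic sequence $\alpha_m\to\alpha_c$, such that the following hold as $n,m\to\infty$ with $m=O(n)$.*

*(a) In probability,*
$$\varrho_{n,m}-\Phi\Big(\frac{\sqrt n}\tau\Big(\alpha_m-\frac mn\Big)\Big)\to0 .$$

*(b) For each $\varepsilon\in(0,1/2)$, the values of $m$ with $\varepsilon\le\mathbb E\varrho_{n,m}\le1-\varepsilon$ form a set of size and diameter $\Theta(\sqrt n)$, located at some $m_n=\alpha_cn+o(n)$.*

*(c) For a constant $C$, with high probability every pattern has a barrier if $m\le m_n-C\sqrt{n\log n}$, and none has one if $m\ge m_n+C\sqrt{n\log n}$.*

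*Proof.* The pair $(\underline\alpha,\delta)$ is admissible provided that
$$\frac{f^2}{1-a^2}<\frac a{\pi-2+a}.$$
With $t=-\Phi^{-1}(\delta)>1$, the left side is $\Phi'(t)^2/(\Phi(-t)\Phi(t))$. It decreases in $t$, because $\Phi'(t)/\Phi(-t)\le t+1/t\le2t$. At $\delta=1/10$ it is below $0.35$. The right side exceeds $0.41$ for $a\ge0.8$. Hence all $\alpha\ge\underline\alpha$ are admissible.

Take $\delta'=0$, so that $b(\alpha)=1-a^2+\alpha-\xi^2$. By (6), $b(\underline\alpha)\ge0\ge b(\underline\alpha/a^2)$. Since $\mathbb EH_0=-n-m$, Lemma 4 shows that $\mathbb EB$ is nonincreasing in $m$, with increments in $[-C,-c]$ on compact sets of admissible loads. Thus $b'<0$ there, and $b$ has a unique zero $\alpha_c$ in $[\underline\alpha,\infty)$, lying in the stated interval.

Theorem 3 gives (18) when $m/n\to\alpha_c$. Concentration of $\xi_n$ at the radii $0$ and $\delta$ gives
$$\mathbb P(|B-\mathbb EB|>t\sqrt n)\le Ce^{-ct^2},\qquad t\le\sqrt n. \tag{19}$$
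If $m/n$ stays away from $\alpha_c$, monotonicity gives $|\mathbb EB|\ge cn$, with the sign of $\alpha_c-m/n$. So (18) holds there too. This identifies $\mathbb E\varrho_{n,m}$.

To prove (a), it remains to show that the barriers of patterns $0$ and $1$ are asymptotically independent when $m/n\to\alpha_c$. Apply (11) to each of them. Deleting one row changes each $Z_T$ by $o(1)$ in $L^2$. After the row coming from the other pattern is deleted, the two matrices are $G$ and $G\operatorname{diag}(s)$, where $s_i=g^{(0)}_ig^{(1)}_i$ is independent of $G$.

The barrier is even in each row. So a tree with a nonzero coefficient has even degree at every row vertex, and hence has a site leaf. In a mixed moment, a leading term that matches such a tree for $G$ with one for $G\operatorname{diag}(s)$ contains the sign $s_i$ of that leaf exactly once. Its mean is zero. The two families of tree polynomials therefore converge to independent Gaussian families. Hence $\operatorname{Var}\varrho_{n,m}\to0$, which proves (a).

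Finally, choose $m_n=\alpha_cn+o(n)$ with $\mathbb EB=O(1)$. Near $m_n$ the increments of $\mathbb EB$ lie in $[-C,-c]$, and elsewhere they are nonpositive. With (17) and (19) this gives (b). With (19) and a union bound over the patterns it gives (c). ∎

The range $\delta\le1/10$ contains the optimal radii reported in [20]. The maximum of $\underline\alpha$ over this range is the first-level value $0.12949$ found there.

## 5 Conclusion

We proved a central limit theorem for the minimal Hopfield energies on Hamming spheres around a binary pattern. It shows that NLT barriers are lost over a window of order $\sqrt n$ patterns, with a Gaussian profile. Neither replica symmetry nor a variational formula is used.

Some questions remain open. Our radii are fixed in advance and are not optimized separately for each sample. We give no rate for $\alpha_m\to\alpha_c$, and $\tau$ is determined through the series (12) rather than numerically. For AGS wells, (17) holds at all admissible parameters, while (18) assumes that the limiting depth crosses zero with negative slope.
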